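# Separable Stochastic Approximation Anneals Itself: Online Learning at Every Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online algorithm SepSA of Gan, Su and Chen trains the linear parameters of a model by recursive least squares (RLS) and the nonlinear ones by stochastic gradient descent (SGD). Its theory needs vanishing step sizes and boundedness assumptions on the trajectory. Its experiments use constant learning rates and find that their value hardly matters. We analyze the constant-rate algorithm for positively homogeneous models, including ReLU networks of any depth with an arbitrarily small scale-invariant penalty. With one linear parameter, for every learning rate and every initial state, the normalized iterates almost surely approach the stationary set in time average. With any number of linear parameters, the same holds for the nonlinear block once a scalar safeguard is added. An example shows that without the safeguard SepSA can be inconsistent at every learning rate. Under persistent noise, unless the model collapses to the zero predictor, the effective learning rate follows an explicit rule of order $1/\log n$ in which the chosen rate does not appear. Near a nondegenerate limit we find the exact asymptotic excess risk. It is proportional to the explained risk, with a factor that depends only on the depth.

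## I. Introduction

Online learning seeks to minimize an expected risk

$$f(\alpha,\theta)=\mathbb E_\xi F(\alpha,\theta,\xi) \tag{1}$$

from independent samples $\xi_k=(x_k,y_k)$ of $\xi$. In *separable least squares* the loss is

$$F(\alpha,\theta,\xi)=\tfrac12\|h(x;\theta)^T\alpha-y\|^2, \tag{2}$$

with linear parameters $\alpha\in\mathbb R^p$, nonlinear parameters $\theta\in\mathbb R^q$, features $h\in\mathbb R^{p\times M}$ and targets $y\in\mathbb R^M$.

Offline, this structure is exploited by variable projection [2], which has several stochastic versions [3], [4]. Gan, Su and Chen [1] introduced SepSA, which alternates an RLS step for $\alpha$ with an SGD step for $\theta$. They proved convergence for square-summable step sizes, assuming that the iterates are bounded in mean square and that the Hessian estimates are bounded above and below.

Their most striking experiment lies outside this theorem. On a ReLU network, SepSA keeps reducing the error at constant learning rates as large as $10^2$, where the competing methods diverge. Noisy SGD with a constant rate ordinarily stalls at a noise floor if the rate is small and explodes if it is large. What does RLS change?

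Earlier work does not answer this question. Analyses of least squares heads mostly treat flows in which the head is optimal at every instant [4]–[6]. At a constant rate the situation is reversed, because RLS is the slow recursion. Constant-rate SGD is known to converge when the noise vanishes at the optimum [7], [9], and large rates are admissible for certain classification problems [8].

The closest result with persistent noise is that of Arora, Li and Lyu [10], which builds on [11]. They allow any constant rate for weights that feed a normalization layer, and they obtain polynomial rates. They need a uniformly smooth loss and a tuned, decaying rate for all other parameters. Their proof rests on the monotone growth of scale-invariant weights. Our models have no normalization layer, need not be smooth, and have no such monotonicity.

The mechanism here is different. Gradient noise makes the features fluctuate, and regression on fluctuating features shrinks $\alpha$. SGD compensates by enlarging $\theta$. The predictor is unchanged, but the same learning rate now produces a smaller relative step. Noise-driven motion along symmetries was studied for plain SGD in [14], and the norm identity (7) below also underlies [12] and [13]. We couple it to an exact identity for RLS, in a way that survives arbitrarily unstable transients.

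This paper makes three contributions.

- We prove convergence at **every** constant learning rate, with no assumption on the trajectory (Theorem 1). For $p=1$ the algorithm is SepSA itself. For $p>1$ it has a scalar safeguard, and the conclusion concerns the nonlinear block.
- We identify the schedule that the algorithm creates (Theorem 2). Near a nondegenerate limit with risk $f^*$, the average excess risk of the nonlinear block is asymptotic to
$$\frac{r^2}{2}\cdot\frac{f_0-f^*}{\log n},$$
where $r$ is the degree of homogeneity and $f_0=\frac12\mathbb E\|y\|^2$ (Theorem 3). The learning rate, gradient noise, dimension and curvature all cancel.
- We construct a model with $p=2$ on which SepSA without the safeguard is almost surely inconsistent, for every learning rate and every initial state (Theorem 4).

Section II describes the algorithm, Section III contains the analysis, and Section IV gives the counterexample.

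## II. Homogeneous Separable Models and the Online Learning Algorithm

We consider features with $h(x;c\theta)=c^rh(x;\theta)$ for all $c>0$, where $r\ge1$. Let $J(x;\theta):\mathbb R^q\to\mathbb R^{p\times M}$ be the derivative of $h$ returned by backpropagation. The sample gradient is defined by
$$\langle\nabla_\theta F,v\rangle=\alpha^T[J(x;\theta)v]\,(h^T\alpha-y).$$

**Algorithm 1** (SepSA with learning rate $\beta>0$ and safeguard level $\kappa\in[1,\infty]$).

Choose $\alpha_0$, $\theta_0$ and $A_0\succ0$, and set $a_0=\operatorname{tr}A_0$. For $k=1,2,\dots$, put $h_k=h(x_k;\theta_{k-1})$ and do the following.

1. *RLS.* $\tilde A_k=A_{k-1}+h_kh_k^T$ and $\tilde\alpha_k=\alpha_{k-1}-\tilde A_k^{-1}h_k(h_k^T\alpha_{k-1}-y_k)$.
2. *SGD.* $\theta_k=\theta_{k-1}-\beta\nabla_\theta F(\tilde\alpha_k,\theta_{k-1},\xi_k)$.
3. *Monitor.* $a_k=a_{k-1}\,(v^T\tilde A_kv)/(v^TA_{k-1}v)$, where $v=\tilde\alpha_k$, or a fixed unit vector if $\tilde\alpha_k=0$.
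4. *Safeguard.* $(A_k,\alpha_k)=(c_k^2\tilde A_k,\tilde\alpha_k/c_k)$, where $c_k>0$ is the number closest to $1$ for which $\kappa^{-1}\le\operatorname{tr}A_k/a_k\le\kappa$.

The pairs $(\alpha,\theta)$ and $(c^{-r}\alpha,c\theta)$ define the same predictor, so convergence must be measured after fixing the scale. Define

$$V_k=\alpha_k^TA_k\alpha_k,\qquad P_k=\frac{V_k}{a_k},\qquad z_k=(u_k,w_k)=\big(P_k^{-1/2}\alpha_k,\;P_k^{1/(2r)}\theta_k\big). \tag{3}$$

Let $\tilde z_k=(\tilde u_k,\tilde w_k)$ be the same rescaling of $(\tilde\alpha_k,\theta_{k-1})$. If $P_k=0$, take $u_k=\tilde u_k$ to be a fixed unit vector. Then $f(z_k)=f(\alpha_k,\theta_k)$, and step 2 becomes

$$w_k=\tilde w_k-\eta_kg_k,\qquad \eta_k=\beta P_k^{1/r},\qquad g_k=\nabla_\theta F(\tilde z_k,\xi_k). \tag{4}$$

We call $\eta_k$ the *effective learning rate*.

**Remark 1.** For $\kappa=\infty$ this is the algorithm of [1], whose gain matrix is $A_k^{-1}$. The safeguard multiplies all stored features by $c_k$, and it involves no schedule. If $\log(\operatorname{tr}A_k/a_k)$ stays bounded in a run with $\kappa=\infty$, that run coincides with a run for some finite integer $\kappa$. Theorems 1–3 therefore apply to it.

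**Remark 2.** For $p=1$ we have $a_k=A_k$, so the safeguard never acts. Every homogeneous network gives a model with $p=1$: put all its layers in $\theta$ and multiply its output by one gain $\alpha$.

## III. Convergence Analysis

### A. Global Convergence for the Nonconvex Case

Throughout Section III, $\kappa<\infty$. All assumptions concern the model and the data.

ASSUMPTION 1. *The maps $h$ and $J$ are Borel, and $h$ is continuous in $\theta$. There are constants $L,Y$ such that, for all $x,y,\theta$ and $c>0$,*
$$h(x;c\theta)=c^rh(x;\theta),\qquad J(x;c\theta)=c^{r-1}J(x;\theta),$$
$$J(x;\theta)\theta=rh(x;\theta),\qquad\|J(x;\theta)\|\le L\|\theta\|^{r-1},\qquad\|y\|\le Y.$$

ASSUMPTION 2. *There is $\mu>0$ such that $h(x;\theta)h(x;\theta)^T\succeq\mu\|\theta\|^{2r}I$ for all $x,\theta$.*

ASSUMPTION 3. *The risk $f$ is locally Lipschitz. There is a locally bounded set-valued map $D$, with closed graph and convex values, such that $\bar g(z):=\mathbb E\nabla_\theta F(z,\xi)\in D(z)$. For every $\alpha$ and every Lipschitz curve $\theta(t)$, for almost every $t$,*
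$$\tfrac{d}{dt}f(\alpha,\theta(t))=\langle v,\dot\theta(t)\rangle\quad\text{for all }v\in D(\alpha,\theta(t)).$$

**Remark 3.** Assumption 1 holds for ReLU networks with $r$ layers in $\theta$, bounded data, and biases only in the first layer. Assumption 2 is a scale-free excitation condition. It can always be enforced by appending the block $\sqrt\mu\,\|\theta\|^rI$ to $h$ and $p$ zeros to $y$. This adds the penalty $\frac\mu2\|\alpha\|^2\|\theta\|^{2r}$, with $\mu$ as small as desired. Assumption 3 holds with $D=\{\nabla_\theta f\}$ for $C^1$ features. For ReLU networks on finite data sets it follows from the calculus of conservative fields [15].

We write $c,C$ for positive constants and $\asymp$ for two-sided bounds up to constants. Asymptotic constants may depend on the run. A sequence converges *in density* if it converges along a set of indices of natural density one. Put

$$\hat y_k=h_k^T\tilde\alpha_k,\qquad e_k=\hat y_k-y_k,\qquad s_k=\hat y_k^Te_k,$$
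$$d_k=\|\tilde\alpha_k-\alpha_{k-1}\|_{A_{k-1}}^2,\qquad\ell_k=a_k/a_{k-1}-1,\qquad G_k=\nabla_\theta F(z_{k-1},\xi_k).$$

We use two known tools. The first follows from Azuma's inequality, truncation and the Borel–Cantelli lemma.

**(M)** If martingale differences $\zeta_k$ are dominated by a predictable sequence, then $\sum_{k\le n}\zeta_k=O(n^{2/3})$ almost surely on the event that this sequence is bounded.

The second is the superposition principle [16, Theorem 3.2]. We apply it following the closed-measure method of [16], [17].

**Lemma 1.** *Let $\pi$ be a compactly supported probability measure on pairs $(z,v)$ such that $\int\langle\nabla\varphi(z),v\rangle\,d\pi=0$ for all smooth $\varphi$. Let $\pi_1$ be its first marginal and $\bar v(z)=\mathbb E_\pi[v\mid z]$. Then there is a random Lipschitz curve $\gamma$ such that $\gamma(t)$ has law $\pi_1$ for every $t$, and $\dot\gamma(t)=\bar v(\gamma(t))$ for almost every $t$.*

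The next three lemmas hold for every sequence of samples. Identity (5) is classical for RLS [18]. The monitor is designed to make (6) exact.

**Lemma 2.** *The following hold with constants that depend only on the model, $\kappa$ and the condition number of $A_0$.*

*(a) $A_k\asymp\tilde A_k\asymp a_kI$, $\ a_k-a_{k-1}\asymp\|\theta_{k-1}\|^{2r}$, $\ \|u_k\|\asymp\|\tilde u_k\|\asymp1$, and $\|\hat y_k\|\asymp\|\tilde w_k\|^r$.*

*(b) We have*
$$V_k-V_{k-1}=\|\hat y_k\|^2-2s_k-d_k=\|y_k\|^2-\|e_k\|^2-d_k, \tag{5}$$
$$a_{k-1}(P_k-P_{k-1})=-2s_k-d_k, \tag{6}$$
$$\|\theta_k\|^2-\|\theta_{k-1}\|^2=-2\beta rs_k+\beta\eta_k\|g_k\|^2. \tag{7}$$
*In particular $V_n\le V_0+nY^2$ and $\sum_{k\le n}\|\tilde w_k\|^{2r}\le C(V_0+n)$.*

*(c) If $\|w_{k-1}\|\le K$ and $V_{k-1}$ is large enough in terms of $K$, then $\ell_k$, $d_k$, $P_k/P_{k-1}-1$, $\tilde z_k-z_{k-1}$, $u_k-u_{k-1}$ and $g_k-G_k$ are all $O_K(1/V_{k-1})$. If also $\eta_{k-1}\le1$, then*
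$$z_k-z_{k-1}=(0,-\eta_{k-1}G_k)+O_K(1/V_{k-1}). \tag{8}$$

*Proof.* (a) The matrices with $A\succeq c(\operatorname{tr}A)I$ form a convex cone. For small $c$ it contains $A_0$ and every $h_kh_k^T$. Thus $A_k$ has bounded condition number, and step 4 gives $A_k\asymp a_kI$. Step 3 gives
$$a_k-a_{k-1}=a_{k-1}\frac{\|h_k^Tv\|^2}{v^TA_{k-1}v}\asymp\|\theta_{k-1}\|^{2r},$$
so $\tilde A_k\asymp a_kI$ as well. Since $V_k=\tilde\alpha_k^T\tilde A_k\tilde\alpha_k$, we get $P_k\asymp\|\alpha_k\|^2\asymp\|\tilde\alpha_k\|^2$. The remaining claims follow.

(b) The vector $\tilde\alpha_k$ minimizes $\|\alpha-\alpha_{k-1}\|_{A_{k-1}}^2+\|h_k^T\alpha-y_k\|^2$. Hence
$$A_{k-1}(\tilde\alpha_k-\alpha_{k-1})=-h_ke_k,\qquad d_k+\|e_k\|^2\le\|h_k^T\alpha_{k-1}-y_k\|^2. \tag{9}$$
The first relation gives $\tilde\alpha_k^TA_{k-1}\tilde\alpha_k-V_{k-1}=-2s_k-d_k$. The quantity $\tilde\alpha_k^TA_{k-1}\tilde\alpha_k$ equals $V_k-\|\hat y_k\|^2$, and by step 3 it also equals $a_{k-1}P_k$. This proves (5) and (6). Identity (7) follows from $J\theta=rh$. Summing (5) bounds both $V_n$ and $\sum_{k\le n}\|e_k\|^2$ by $V_0+nY^2$.

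(c) We have $\|\theta_{k-1}\|^{2r}/a_{k-1}=\|w_{k-1}\|^{2r}/V_{k-1}$. This bounds $\ell_k$, and also $|\log c_k|\le C\ell_k$. By (9), $e_k$ is bounded and $\|\tilde\alpha_k-\alpha_{k-1}\|\le C_K\sqrt{P_{k-1}}/V_{k-1}$. This bounds $d_k$, and (6) then bounds $P_k/P_{k-1}-1$. The bounds on $\tilde z_k$ and $u_k$ follow. Since $\tilde w_k$ is a positive multiple of $w_{k-1}$, homogeneity bounds $g_k-G_k$ even if $J$ is discontinuous. Finally, (4) gives (8). ∎

The next lemma controls the unstable phase, however violent it is.

**Lemma 3.** *For each $\varepsilon>0$ there is $\Lambda$, depending only on $\varepsilon$, $\beta$ and the constants of Lemma 2, with the following property. Put $\chi_k=\min(\|\theta_k\|^2,\Lambda)$. If $P_k\ge\varepsilon$ for $m<k\le n$, then*
$$\beta r(P_n-P_m)+\sum_{m<k\le n}\frac{\min(1,\beta\eta_k\|g_k\|^2)}{a_{k-1}}\le\frac{\sup_{k>m}\chi_k}{a_m}. \tag{10}$$
*Moreover, $P_k$ converges to a finite limit $P_\infty$.*

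*Proof.* We have $s_k\ge\|\hat y_k\|^2-Y\|\hat y_k\|\ge-Y^2/4$. By Lemma 2(a), we can choose $\Lambda\ge\beta rY^2+2$ such that $P_k\ge\varepsilon$ and $\|\theta_{k-1}\|^2\ge\Lambda/2$ imply $2\beta rs_k\ge1$. We claim that $P_k\ge\varepsilon$ implies
$$-2\beta rs_k\le\chi_k-\chi_{k-1}-\min(1,\beta\eta_k\|g_k\|^2).$$
If $\|\theta_k\|^2\le\Lambda$, this follows from (7). Otherwise $\chi_k=\Lambda$, and there are two cases. If $\|\theta_{k-1}\|^2\ge\Lambda/2$, the left side is at most $-1$. If not, it is at most $\beta rY^2/2\le\Lambda/2-1\le\chi_k-\chi_{k-1}-1$. This proves the claim.

Divide by $a_{k-1}$, use (6), and sum by parts. Since $1/a_k$ is nonincreasing and $\chi_k\ge0$, we obtain (10).

Now take any $m<n$. Apply (10) from the last index in $[m,n]$ at which $P<\varepsilon$, or from $m$ if there is none. This gives
$$P_n\le\max(P_m,\varepsilon)+\frac{\sup_{k>m}\chi_k}{\beta ra_m}. \tag{11}$$
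The last term tends to zero as $m\to\infty$. This is clear if $a_m\to\infty$, and otherwise $\theta_k\to0$ by Lemma 2(a). Thus $P_k$ is bounded and $\limsup P_k\le\max(\liminf P_k,\varepsilon)$ for every $\varepsilon$. ∎

We must also show that the effective learning rate does not fall so fast that learning freezes.

**Lemma 4.** *If $P_\infty=0$, then $z_k$ and $\tilde z_k$ are bounded, $a_n=o(n^{r+1})$, and, uniformly in $m\le n$,*
$$Z_m:=\beta rV_m-\|\theta_m\|^2=\beta r\sum_{k\le m}\|\hat y_k\|^2+o(n). \tag{12}$$

*Proof.* By Lemma 2, we can choose $R$ such that $\|\tilde w_k\|\le R$ infinitely often and $\|\tilde w_k\|\ge R$ implies $s_k\ge1$. When $s_k\ge1$, (6) gives $P_k\le P_{k-1}$. Hence $\|\tilde w_k\|\le\max(R,\|w_{k-1}\|)$ for all $k$. Also
$$\|w_k\|^2=\|\tilde w_k\|^2-2r\eta_ks_k+\eta_k^2\|g_k\|^2.$$
Since $\eta_k\to0$, for large $k$ the bound $\|\tilde w_k\|\le2R$ implies $\|w_k\|\le2R$. Boundedness follows by induction.

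By (7), the increments of $\|\theta_k\|^2$ are now bounded. Thus $a_k-a_{k-1}=O(k^r)$ and $\log a_n=O(\log n)$. By (9), $d_k\le C\min(1,\ell_k)$, so $\sum_{k\le n}d_k=O(\log n)$.

Put $\epsilon_k=\beta rd_k+\beta\eta_k\|g_k\|^2\ge0$, so that $\sum_{k\le n}\epsilon_k=o(n)$, and put $Q_k=Z_k/a_k$. Identities (5)–(7) give
$$Z_k-Z_{k-1}=\beta r\|\hat y_k\|^2-\epsilon_k, \tag{13}$$
$$Q_k-Q_{k-1}=\|\theta_k\|^2\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big)-\frac{\epsilon_k}{a_{k-1}}. \tag{14}$$
Summing (13) proves (12).

Suppose that $a_n\ge\delta n^{r+1}$ for some $\delta>0$ and infinitely many $n$. Fix an integer $N$. For such $n$ and $0\le i\le N$, let $j_i$ be the first index with $a_{j_i}\ge2^{-i}a_n$. The increments of $a_k$ up to time $n$ are $o(a_n)$, so $a_{j_i}\sim2^{-i}a_n$. Since $\|\theta_k\|^2\ge c(a_k-a_{k-1})^{1/r}-C$, Hölder's inequality gives, for $i<N$,
$$\sum_{j_{i+1}<k\le j_i}\|\theta_k\|^2\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big)\ge cn^{-1/r}a_{j_i}^{1/r-1}-\frac{C2^N}{a_n}\ge\frac{c\delta^{1/r}n-C2^N}{a_n}.$$
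Here we used $r\ge1$, and $c$ does not depend on $N$. By (12), $a_nQ_{j_N}\ge-2^No(n)$. Summing (14) from $j_N$ to $n$ therefore yields
$$Z_n\ge cN\delta^{1/r}n-2^No(n).$$
For large $N$ this contradicts $Z_n\le\beta r(V_0+nY^2)$. ∎

Define the closed set
$$\mathcal S=\{(u,w):0\in D(u,w)\ \text{or}\ w=0\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\beta>0$ and every initial state, $\alpha_k$ is bounded, the average risk $\frac1n\sum_{k\le n}f(\alpha_k,\theta_k)$ is bounded, and almost surely*
$$\lim_{n\to\infty}\frac1n\sum_{k\le n}\operatorname{dist}(z_k,\mathcal S)=0. \tag{15}$$

*Proof.* Lemma 3 bounds $\|\alpha_k\|^2\asymp P_k$. Note that $\operatorname{dist}(z_k,\mathcal S)\le\|w_k\|$. In each case below $\sum_{k\le n}\|w_k\|^{2r}=O(n)$, which bounds the average risk.

*Case 1: $a_k$ is bounded.* Then $\theta_k\to0$, so $w_k\to0$.

*Case 2: $a_k\to\infty$ and $P_\infty>0$.* Then $V_k\to\infty$ and $a_k=V_k/P_k=O(k)$. By (10), $\sum_k\min(1,\|g_k\|^2)/k<\infty$. Kronecker's lemma shows that $g_k\to0$ in density.

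For large $k$ we have $\|w_{k-1}\|\asymp\|\tilde w_k\|$. By Lemma 2(b), the indices with $\|w_k\|>K$ contribute $O(1/K)$ to the average in (15). For the other indices, Lemma 2(c) and (M) give
$$\frac1n\sum_{k\le n}\mathbb E\big[\|G_k\|^2\mid\xi_1,\dots,\xi_{k-1}\big]\,\mathbf 1\{\|w_{k-1}\|\le K\}\to0. \tag{16}$$
The conditional expectation is at least $\|\bar g(z_{k-1})\|^2$. Since $D$ has closed graph, $\|\bar g\|$ is bounded away from zero on compact sets disjoint from $\mathcal S$. Letting $K\to\infty$ proves (15).

*Case 3: $P_\infty=0$.* Fix $\varepsilon>0$. For large $n$, let $m\le n$ be the last index with $V_m<\varepsilon n$. By (12), Hölder's inequality and $w_k-\tilde w_k\to0$,
$$\sum_{k\le m}\|w_k\|\le C\varepsilon^{1/(2r)}n+o(n).$$
It suffices to show that the indices in $(m,n]$ contribute $o(n)$ to the sum of distances. Suppose instead that they contribute at least $\delta n$ along a subsequence. Then $n-m\ge cn$.

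For $m<k\le n$ we have $V_k\ge\varepsilon n$ and $P_k\ge\varepsilon n/a_n$. Lemma 4 therefore gives $\max_{m<k\le n}1/\eta_k=o(n)$. For a polynomial $\varphi$ with rational coefficients and $m<k<n$, (8) gives
$$\frac{\varphi(z_{k+1})-\varphi(z_k)}{\eta_k}=-\langle\nabla_w\varphi(z_k),G_{k+1}\rangle+O\Big(\eta_k+\frac1{n\eta_k}\Big).$$
By Lemma 2(c), $|1/\eta_{k+1}-1/\eta_k|\le C/(n\eta_k)$. Summation by parts shows that the left sides sum to $o(n)$. Using (M), we obtain
$$\sum_{m<k<n}\langle\nabla_w\varphi(z_k),\bar g(z_k)\rangle=o(n).$$

Let $\pi$ be a limit point of the empirical measures of the pairs $(z_k,(0,-\bar g(z_k)))$, $m<k<n$. Rational polynomials are dense in $C^1$ on compact sets, so Lemma 1 applies. Since $D$ has closed graph and convex values, $\bar v(z)=(0,-v(z))$ with $v(z)\in D(z)$ for $\pi_1$-almost every $z$. The first component of $\gamma$ is constant, and Assumption 3 gives
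$$0=\mathbb E\big[f(\gamma(1))-f(\gamma(0))\big]=-\int\|v\|^2\,d\pi_1.$$
Thus $\pi_1$ is carried by $\mathcal S$. This contradicts $\int\operatorname{dist}(z,\mathcal S)\,d\pi_1\ge\delta$. ∎

**Remark 4.** At smooth points, $\langle w,\nabla_\theta f\rangle=r\langle u,\nabla_\alpha f\rangle$. For $p=1$, stationarity in $\theta$ is therefore stationarity in both blocks. For $p>1$, Theorem 1 does not control the components of $\nabla_\alpha f$ orthogonal to $u$; Theorem 3 does so at regular limits. Points with $w=0$ represent the zero predictor, as does the stationary point $(\alpha,\theta)=(0,0)$. For $r>1$ they are themselves stationary.

### B. Convergence Rate and Complexity

We now suppose that the gradient noise persists.

ASSUMPTION 4. *The function $\mathbb E\|\nabla_\theta F(z,\xi)\|^2$ is bounded away from zero on compact subsets of $\{u\ne0,\ w\ne0\}$.*

**Remark 5.** This holds for the penalized models of Remark 3 whenever the original labels have positive definite covariance given $x$. Indeed, $\langle w,\nabla_\theta F\rangle=r\hat y^T(\hat y-y)$ with $\hat y=h(x;w)^Tu$. If this vanished almost surely, the data coordinates of $\hat y$ would vanish, and it would then equal $r\mu\|u\|^2\|w\|^{2r}>0$. Its second moment is therefore positive, and it is continuous in $z$.

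We say that a run *does not collapse* if $\liminf_n\frac1n\sum_{k\le n}\|w_k\|>0$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\beta$ and the initial state be arbitrary. Almost every run that does not collapse satisfies $V_n\sim\sum_{k\le n}\|\hat y_k\|^2\asymp n$ and*
$$\eta_n\sim\frac{r^2}{\sum_{k\le n}\|g_k\|^2/V_k}\asymp\frac1{\log n}, \tag{17}$$
*where terms with $V_k=0$ are omitted. If $f$ is $C^2$ and $\bar g=\nabla_\theta f$, then also*
$$\frac1n\sum_{k\le n}\|\nabla_\theta f(z_k)\|^2=O(1/\log n).$$

*Proof.* The run collapses in Case 1 of the preceding proof. By (16) and Assumption 4, it also collapses in Case 2. Hence $P_\infty=0$. Now (12) gives $V_n\asymp n$, and $a_n=o(n^{r+1})$ gives $n\eta_n\to\infty$. Consequently
$$Q_k=\beta rP_k\Big(1-\frac{\|w_k\|^2}{r\eta_kV_k}\Big)\sim\beta rP_k,\qquad t_k:=\beta^{-1}\Big(\frac{Q_k}{\beta r}\Big)^{-1/r}\sim\frac1{\eta_k}.$$
By (14), Lemma 2(c) and $\|\theta_k\|^2=\beta\|w_k\|^2/\eta_k$,
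$$\frac{Q_k-Q_{k-1}}{\beta rP_{k-1}}=-\frac{\eta_k\|g_k\|^2}{rV_k}+b_k,\qquad-\frac C{k^2}\le b_k\le\frac C{k^2\eta_k}.$$
The mean value theorem gives
$$t_k-t_{k-1}=(1+o(1))\Big(\frac{\|g_k\|^2}{r^2V_k}-\frac{b_k}{r\eta_k}\Big).$$
Since $k\eta_k\to\infty$, the right side is at most $C/k$. Thus $1/\eta_k=O(\log k)$, and so $\sum_k|b_k|/\eta_k<\infty$. As $t_n\to\infty$, summation proves the equivalence in (17).

Assumption 4, Lemma 2(c) and (M) give $\sum_{k\le n}\|g_k\|^2\asymp n$. The denominator in (17) therefore has order $\log n$. Since $\|\theta_n\|^2=O(\log n)$, (12) gives the equivalence for $V_n$.

For $\varphi\in C^2$, expand $\varphi(z_{k+1})-\varphi(z_k)$ to second order using (8), divide by $\eta_k$, and sum over large $k$. Summation by parts bounds the left side by $O(\log^2n)$. With (M), this gives
$$\sum_{k\le n}\langle\nabla_w\varphi(z_k),\bar g(z_k)\rangle=\frac12\sum_{k\le n}\eta_k\,G_{k+1}^T\nabla_w^2\varphi(z_k)\,G_{k+1}+o\Big(\frac n{\log n}\Big). \tag{18}$$
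Taking $\varphi=f$ proves the last claim. ∎

**Remark 6.** On these runs $\alpha_n\to0$, $\theta_n$ is unbounded, and $A_n/n\asymp(\log n)^rI$. Bounds on the trajectory of the kind assumed in [1] thus fail at constant rates. Their failure is what produces convergence.

Call $z^*=(u^*,w^*)$ *regular* if $u^*,w^*\ne0$ and the following hold.

- Near $z^*$, the risk $f$ is $C^3$ and $D=\{\nabla_\theta f\}$.
- The function $\mathbb E\|\nabla_\theta F(\cdot,\xi)\|^2$ is continuous at $z^*$.
- The matrix $\nabla_\theta^2f(z^*)$ is positive definite.

If also $\nabla_\theta f(z^*)=0$, the implicit function theorem gives a $C^2$ branch $w^*(u)$ of local minimizers of $f(u,\cdot)$. Put $\phi(u)=f(u,w^*(u))$.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\beta$ and the initial state be arbitrary. Almost surely, if $z_k$ converges in density to a regular point $z^*$, then $\nabla f(z^*)=0$, and for every sufficiently small $\delta>0$,*
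$$\lim_{n\to\infty}\frac{\log n}{n}\sum_{\substack{k\le n\\ \|z_k-z^*\|\le\delta}}\big[f(z_k)-\phi(u_k)\big]=\frac{r^2}{2}\big(f_0-f(z^*)\big)>0. \tag{19}$$
*For $p=1$ we have $\phi(u_k)=f(z^*)$ for all large $k$.*

*Proof.* The run does not collapse, so Theorem 2 applies. Since $u_k-u_{k-1}=O(1/k)$, convergence in density implies $u_k\to u^*$. For $p=1$ we have $u_k=\pm1$, which gives the last statement.

*Stationarity.* Theorem 1 gives $\nabla_\theta f(z^*)=0$. By Remark 4, $v=\nabla_\alpha f(z^*)$ is orthogonal to $u^*$. The bounded function $\psi(\alpha)=v^T\alpha/\|\alpha\|$ is unchanged by step 4, and $\nabla\psi(u^*)=v/\|u^*\|$. Step 1 gives
$$\psi(\alpha_{k+1})-\psi(\alpha_k)=-\nabla\psi(u_k)^T(P_kA_k)^{-1}\nabla_\alpha F(z_k,\xi_{k+1})+O(k^{-2}),$$
where $P_kA_k\asymp kI$. By (M) and convergence in density, the sum up to $n$ is at most $-c\|v\|^2\log n+o(\log n)$. Hence $v=0$.

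*The size of the steps.* Put $\sigma^2=\mathbb E\|\nabla_\theta F(z^*,\xi)\|^2$ and $\bar V=\mathbb E\|h(x;w^*)^Tu^*\|^2$. Both are positive. The relation $\langle u^*,\nabla_\alpha f(z^*)\rangle=0$ gives $\bar V=2(f_0-f(z^*))$. By (M), Lemma 2(c) and Theorem 2, we have $V_n/n\to\bar V$, and the averages of $\|g_k\|^2$ and $\|G_k\|^2$ tend to $\sigma^2$. Thus
$$\eta_n\sim\frac{r^2\bar V}{\sigma^2\log n},\qquad\sum_{k\le n}\eta_k\|G_{k+1}\|^2\sim\frac{r^2\bar Vn}{\log n}. \tag{20}$$

*The excess risk.* Apply (18) to $\varphi(z)=\Psi(\|w-w^*(u)\|^2)$, which is defined at $z_k$ for all large $k$. Here $\Psi$ is smooth, $0\le\Psi'\le1$, $\Psi'=1$ near zero, and $\Psi'$ has small support. The branch $w^*(\cdot)$ is locally determined by a pair of rational balls, and $\Psi$ can be taken from a fixed countable family. So (18) applies even though $z^*$ is random.

Along a set of indices of density one, $\nabla_w^2\varphi(z_k)=2I$. Put $\Gamma_k=\langle w_k-w^*(u_k),\bar g(z_k)\rangle$, which is nonnegative near $z^*$. By (18) and (20),
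$$\sum_{k\le n}\Psi'\big(\|w_k-w^*(u_k)\|^2\big)\,\Gamma_k\sim\frac{r^2\bar Vn}{2\log n}.$$
For large $k$, the indicator of $\|z_k-z^*\|\le\delta$ lies between two such cutoffs. The same equivalence therefore holds with this indicator, for every small $\delta$. In particular, each shell $\delta'<\|z_k-z^*\|\le\delta$ contributes $o(n/\log n)$. Taylor's formula gives
$$f(z_k)-\phi(u_k)=\big(\tfrac12+O(\|z_k-z^*\|)\big)\Gamma_k.$$
Letting $\delta'\to0$ shows that the limit in (19) is $r^2\bar V/4$. ∎

If $z^*$ is a global minimizer, (19) also bounds the full average excess risk from below. The $O(1/k)$ behavior anticipated in [1] for decreasing steps does not carry over to constant rates.

The next result gives a sufficient condition for avoiding collapse.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $f_1<f_2<f_0$. Suppose that $f$ is $C^1$ near the band $\mathcal B=\{f_1\le f\le f_2\}$. Suppose also that, for some $b>0$,*
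$$\langle\nabla_\theta f(z),\nabla_\theta F(z,\xi)\rangle\ge b$$
*for all $\xi$ and all $z\in\mathcal B$ with $\|u\|=1$. Let $f(\alpha_0,\theta_0)\le f_1$ and $A_0=NI$. If $\beta$ is small and $N$ is large in terms of $\beta$, then $f(z_k)\le f_2$ for all $k$, and no run collapses.*

*Proof.* Constants here do not depend on $\beta$ or $N$. For large $N$, (11) gives $P_k\le2P_0$, so $\eta_k\le C\beta$. Also $Z_0\ge\beta rV_0/2\ge c\beta N$.

Suppose that $f(z_k)\le f_2$ for $k<n$. Then $\|w_k\|\asymp1$ for these $k$, by Assumption 2 and $f_2<f_0$. Lemma 2(c) and (13) give, by induction on $k\le n$,
$$\epsilon_k\le C\beta(\beta+1/N),\qquad\beta rV_k\ge Z_k\ge c\beta(N+k).$$
By (14),
$$Q_k\ge Q_{k-1}\Big(1-\frac{\epsilon_k}{Z_{k-1}}\Big)\ge Q_{k-1}\Big(1-\frac1{N+k}\Big).$$
Since $\beta rP_k\ge Q_k$, we get $P_k\ge cN/(N+k)$ and hence $\eta_kV_k\ge c\beta N$.

The error term in (8) at step $n$ is thus $O(\eta_{n-1}/(\beta N))$. If $z_{n-1}\in\mathcal B$, this step decreases $f$. Otherwise it increases $f$ by at most $C\beta<f_2-f_1$. In both cases $f(z_n)\le f_2$. ∎

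The substitution $(\beta,\alpha_0,\theta_0,A_0)\mapsto(c^2\beta,c^{-r}\alpha_0,c\theta_0,c^{2r}A_0)$ leaves $z_k$ unchanged. Such initial states therefore exist for every $\beta$.

Steps 3 and 4 cost $O(p^2)$ operations. The penalty of Remark 3 makes the update of $A_k$ full rank, which raises the cost of step 1 to $O(p^3)$ for a fixed number of outputs. For $p=1$ the cost has the same order as that of SGD.

## IV. A Counterexample Without the Safeguard

Identify $\mathbb R^2$ with $\mathbb C$, and let $\alpha\theta$ denote the complex product. Consider the bilinear model
$$h(\theta)^T\alpha=X(\alpha\theta),\qquad X=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad y=\begin{pmatrix}1+\nu\\-2\end{pmatrix}, \tag{21}$$
where $\nu=\pm\frac12$ with equal probabilities. Here $p=2$, $r=1$, and Assumptions 1–4 hold. The risk is $f=\frac18+\frac12\|X(\alpha\theta-1)\|^2$.

The smallest singular value of $X$ is $\sqrt2-1$. On the band $1\le f-\frac18\le2$, with $|u|=1$, we have $\|\nabla_\theta f\|\ge2-\sqrt2>\frac12$, while the gradient noise has norm $\frac12$. So Proposition 1 applies. From its initial states, Theorem 1 shows that the average risk of the safeguarded algorithm tends to the minimum $\frac18$. Without the safeguard this almost surely fails.

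**Theorem 4.** *Run Algorithm 1 with $\kappa=\infty$ on (21). For every $\beta>0$ and every initial state, almost surely*
$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\big(f(\alpha_k,\theta_k)-\min f\big)>0.$$

*Proof.* Put $\omega_k=\alpha_k\theta_k$, $\Delta_k=\omega_k-1$, $\tau_k=\beta|\alpha_k|^2$ and $\Sigma=X^TX$. Let $[c]$ be the real matrix of multiplication by $c\in\mathbb C$, and put $K_k=[\alpha_k]^TA_k[\alpha_k]$. Relations (5) and (9), and the bound on the condition number of $A_k$, do not use the safeguard. Suppose that $\sum_{k\le n}|\Delta_k|^2=o(n)$. We derive a contradiction outside a null set.

*Step 1: $\alpha_k\to0$ and $\Delta_k$ is bounded.* By (5) and (9), $V_k-V_{k-1}\ge\frac72-2\|X\Delta_{k-1}\|^2$. Hence $V_k\asymp k$ and $K_k\asymp kI$. The updates read
$$\rho_k:=\frac{\alpha_k}{\alpha_{k-1}}-1=-K_{k-1}^{-1}\big(\bar\omega_{k-1}X^Te_k\big),\qquad\Delta_k=\Delta_{k-1}+\rho_k\omega_{k-1}-\tau_kX^Te_k.$$
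Thus $|\rho_k|\le C(1+|\Delta_{k-1}|^2)/k\to0$, and $\tau_k\asymp\tau_n$ for $n\le k\le2n$. Each interval $(n,2n]$ contains an index with $|\Delta_{k-1}|+|\Delta_k|=o(1)$. At these indices $|X^Te_k|\to\frac12$, which forces $\tau_k\to0$. Hence $\tau_n\to0$.

Each half-step replaces $X\Delta$ by $(I-\Pi)X\Delta+\Pi(\nu_k,0)^T$, where $\Pi$ is $h_k^TA_k^{-1}h_k$ or $\tau_kXX^T$. For large $k$ we have $0\preceq\Pi\preceq I$ and $\lambda_{\max}(\Pi)\le C\lambda_{\min}(\Pi)$. The new norm is therefore at most $\max(\|X\Delta\|,C)$, so $\Delta_k$ is bounded.

*Step 2: $\alpha_k$ varies slowly.* Put $U_k=\Sigma\Delta_{k-1}-\nu_k$. We now have $K_k-K_{k-1}=O(1)$ and
$$\Delta_k=\Delta_{k-1}-\tau_{k-1}U_k+O(1/k), \tag{22}$$
$$\rho_k=-K_{k-1}^{-1}\big(U_k+\bar\Delta_{k-1}U_k\big)+O(k^{-2}). \tag{23}$$
By (M), the series $\sum K_{k-1}^{-1}\nu_k$ converges. The other terms of (23) sum in absolute value to $o(1)$ over $(n,2n]$. Hence $\alpha_k/\alpha_n\to1$ uniformly for $n\le k\le2n$.

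It follows that $\tau_n=n^{-o(1)}$, and that $|\alpha_n/\alpha_k|\le C(n/k)^{1/4}$ for $n\ge k\ge k_0$. The identity
$$K_n=[\alpha_n]^TA_{k_0}[\alpha_n]+\sum_{k_0\le k<n}[\omega_k\alpha_n/\alpha_k]^T\,\Sigma\,[\omega_k\alpha_n/\alpha_k]$$
then gives $K_n/n\to\Sigma$.

*Step 3: $|\alpha_k|$ grows.* Solving (22) for $U_k$ and summing by parts gives
$$\sum_{n<k\le2n}K_{k-1}^{-1}U_k=O\big(1/(n\tau_n)\big)=o(\tau_n).$$
For a symmetric matrix $T$, expand $\Delta_k^TT\Delta_k$ by (22), divide by $\tau_{k-1}$, and sum. Using (M) and $\nu_k^2=\frac14$, we obtain, uniformly for $n<m\le2n$,
$$\sum_{n<k\le m}\Delta_{k-1}^TT\Sigma\Delta_{k-1}=\tfrac18T_{11}(m-n)\tau_n+o(n\tau_n). \tag{24}$$
Taking $T=I$ shows that $\sum_{n<k\le2n}|\Delta_{k-1}|^2=O(n\tau_n)$.

The first column of $\Sigma^{-1}$ is $1+2i$. Taking real parts in (23), and using (M) for the terms containing $\bar\Delta_{k-1}\nu_k$, we get
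$$\log\frac{|\alpha_{2n}|}{|\alpha_n|}=-\sum_{n<k\le2n}\frac1k\big\langle(1+2i)\Delta_{k-1},\,\Sigma\Delta_{k-1}\big\rangle+o(\tau_n).$$
For $\Delta=(s,t)^T$, direct multiplication gives
$$\langle(1+2i)\Delta,\Sigma\Delta\rangle=s^2-12st+5t^2=\Delta^TT\Sigma\Delta,\qquad T=\frac13\begin{pmatrix}-1&-4\\-4&7\end{pmatrix}.$$
Since $T_{11}=-\frac13$, (24) and summation by parts yield
$$\log\frac{|\alpha_{2n}|}{|\alpha_n|}=\Big(\frac{\log2}{24}+o(1)\Big)\tau_n>0$$
for all large $n$. This contradicts $\alpha_n\to0$. ∎

## V. Conclusion

In homogeneous separable models, the RLS step sets the learning rate of the whole network. One linear parameter is enough to obtain convergence in time average at every constant rate. With several, the matrix gain can reverse the effect, and a scalar safeguard restores it. At regular limits the algorithm forgets the chosen rate and obeys the exact law (19).

These results are asymptotic, and they use homogeneity and Assumption 2. We have not excluded collapse from arbitrary initial states. For $p>1$, stationarity in all directions of $\alpha$ is proved only at regular limits. It remains open whether standard ReLU architectures need the safeguard, and whether a forgetting factor turns the logarithmic law into an optimal polynomial one.

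## References

[1] M. Gan, X.-x. Su, and G.-y. Chen, "Online learning under a separable stochastic approximation framework," arXiv:2305.07484.

[2] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[3] E. Newman, J. Chung, M. Chung, and L. Ruthotto, "slimTrain: A stochastic approximation method for training separable deep neural networks," *SIAM J. Sci. Comput.*, vol. 44, 2022.

[4] A. Galashov, N. Da Costa, L. Xu, P. Hennig, and A. Gretton, "Closed-form last layer optimization," arXiv:2510.04606.

[5] P. Marion and R. Berthier, "Leveraging the two-timescale regime to demonstrate convergence of neural networks," *NeurIPS*, 2023.

[6] E. Boursier and N. Flammarion, "Two-timescale fine-tuning provably learns new features for two-layer ReLU networks," arXiv:2609.34667.

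[7] M. S. Nacson, N. Srebro, and D. Soudry, "Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate," arXiv:1806.01796.

[8] K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald, and R. Vidal, "SGD with large learning rates: General analysis & improved rates," arXiv:2611.32762.

[9] S. Singh, A. Mishra, and S. Raut, "Same loss, same noise, opposite schedules: Noise structure and optimizer normalization jointly determine whether learning-rate cooldown helps," arXiv:2607.12360.

[10] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," arXiv:1812.03981.

[11] X. Wu, R. Ward, and L. Bottou, "WNGrad: Learn the learning rate in gradient descent," arXiv:1803.02865.

[12] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," arXiv:1806.00900.

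[13] S. Yaida, "Fluctuation-dissipation relations for stochastic gradient descent," arXiv:1810.00004.

[14] L. Ziyin, M. Wang, H. Li, and L. Wu, "Parameter symmetry and noise equilibrium of stochastic gradient descent," arXiv:2402.07193.

[15] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," arXiv:1909.10300.

[16] P. Bianchi and R. Rios-Zertuche, "A closed-measure approach to stochastic approximation," arXiv:2112.05482.

[17] J. Bolte, E. Pauwels, and R. Rios-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098.

[18] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.
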